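\documentclass[onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,amsfonts,enumerate,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\PML{P_{\mathrm{ML}}}
\newcommand\PLP{P_{\mathrm{LP}}}
\newcommand\PMS{P_{\mathrm{MS}}}
\newcommand\eps{\varepsilon}

\begin{document}

\title{LP Decoding of Cycle Codes is Nearly Maximum-Likelihood on the Gaussian and Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear programming (LP) decoder falls short of the maximum-likelihood (ML) decoder only because of its nontrivial pseudocodewords, and Axvig proved that for cycle codes these are half-integral. We show that the loss they cause is of second order. Let $\eps$ be the ML word-error rate of a binary cycle code of length $n$, with ties counted as errors. On the Gaussian channel, the LP word-error rate is at most $\eps+700\,\eps^2\ln(en/\eps)$. The same holds on symmetric channels with bounded log-likelihood ratios, with a constant that depends on the bound. The exponent $2$ cannot be increased. On the Gaussian and binary symmetric channels we also give comparisons that do not involve $n$, at the price of slightly lowering the noise. On these two channels, every sequence of cycle codes therefore has the same word-error threshold under ML decoding, LP decoding, and min-sum decoding with unlimited iterations. Nothing is assumed about girth, check degrees, or rate.
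\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a codeword of a binary linear code of length $n$ is sent over a memoryless symmetric channel, and let $\lambda\in\R^n$ be the resulting vector of log-likelihood ratios. The \emph{maximum-likelihood (ML) decoder} minimizes $\lambda^T\vv f$ over all codewords $\vv f$. The \emph{linear programming (LP) decoder} of Feldman, Wainwright, and Karger~\cite{fwk} minimizes the same function over a larger set, the \emph{fundamental polytope}. Besides the codewords, this polytope usually has fractional extreme points, the \emph{nontrivial LP pseudocodewords}. We write $\PML$ and $\PLP$ for the word-error rates of the two decoders, and we count a tie as an error. The difference $\PLP-\PML$ is the probability that a pseudocodeword causes an error which the ML decoder would have avoided.

For many low-density parity-check codes this difference accounts for nearly all errors. For example, a $(j,k)$-regular code with $3\le j<k$ has pseudocodewords of Gaussian pseudoweight $O(n^\beta)$ for some $\beta<1$~\cite{vk}. At a fixed high signal-to-noise ratio, such a code with linear minimum distance has $\PML\le e^{-\Omega(n)}$ but $\PLP\ge e^{-O(n^\beta)}$.

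This paper concerns \emph{cycle codes}, whose parity-check matrices have two ones in each column. Axvig~\cite{axvig} proved that their LP pseudocodewords lie in $\{0,\frac12,1\}^n$ and that the entries equal to $\frac12$ form vertex-disjoint cycles. Axvig and Dreher~\cite{axvigdreher} went on to characterize these pseudocodewords completely. Their results describe the obstacles to ML performance. We ask how much those obstacles cost. Cycle codes can be ML-decoded in polynomial time by a special-purpose matching algorithm~\cite{ej}, so the question is whether the general-purpose decoders do as well.

Earlier answers are of two kinds. The first fixes the code and lets the noise tend to zero. In this limit Horn~\cite{horn} showed that min-sum decoding of a cycle code is asymptotically as good as ML decoding. The second assumes large girth and takes a union bound over short paths or subtrees. This is the method of Wiberg~\cite{wiberg} for min-sum decoding, of Koetter and Vontobel~\cite{kv} for LP decoding of regular codes, and of~\cite{fk,gb} for the closely related repeat-accumulate codes. Recently Apte et al.~\cite{apte} certified a positive noise rate for LP decoding of random large-girth cycle codes over finite fields, and they note that this rate need not be the ML threshold. ML thresholds of binary cycle codes have been studied by separate arguments~\cite{dz,tz,nvz}. We know of no earlier bound on $\PLP$ in terms of $\PML$ that holds for all cycle codes at a fixed noise level.

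Our main result, Theorem~\ref{thm:main}, is such a bound. For every cycle code on the Gaussian channel,
\begin{equation}\label{eqn:intro}
\PLP\;\le\;\PML+700\,\PML^2\,\ln\frac{en}{\PML}.
\end{equation}
On a symmetric channel whose finite log-likelihood ratios are at most $A$ in absolute value, the same holds with $700$ multiplied by $(1+A)e^{2A}$. To illustrate (\ref{eqn:intro}), if $n=10^4$ and $\PML=10^{-6}$, then $\PLP$ exceeds $\PML$ by less than two percent, whatever the graph. Proposition~\ref{prop:sharp} shows that the exponent $2$ is best possible and that the logarithm cannot be replaced by a constant.

Theorems~\ref{thm:gaussian} and~\ref{thm:bsc} remove the dependence on $n$ by allowing the noise level to vary. On the Gaussian channel, for $\eps\le\frac17$, the coding loss of the LP decoder averaged over target word-error rates in $(0,\eps)$ is at most $350\,\eps$ dB. On both the Gaussian and the binary symmetric channel, every sequence of cycle codes has equal LP and ML thresholds. All of these upper bounds also apply to the min-sum decoder when the number of iterations is unlimited.

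The proofs do not count pseudocodewords, of which there may be exponentially many. Suppose that the ML decoder succeeds and the LP decoder does not. We select a half-integral vector with exactly two half-valued cycles and use it to reverse some signs of $\lambda$. The result is a channel output on which the ML decoder errs on two disjoint cycles at once, an event of probability at most $\PML^2$. The work lies in making this transformation nearly injective. Several ingredients are classical. Sign reversal is a standard device in the theory of $T$-joins, and our ``radii'' are analogues of the vertex dual variables on a blossom in weighted matching (see~\cite{ej}). We also use the reflection of a walk at a first-passage time and three standard tools from probability~\cite{bk,prekopa,russo}.

Section~\ref{sec:background} collects background on cycle codes, the fundamental cone, and probability. Section~\ref{sec:main} has three parts: a technical lemma on half-integral vectors, a reflection bound, and the proof of Theorem~\ref{thm:main}. Section~\ref{sec:thresholds} gives the bounds that are independent of the length and deduces the equality of thresholds. Section~\ref{sec:conclusion} lists what remains open.

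\section{Background}\label{sec:background}

\subsection{Background on Cycle Codes and Channels}

As in~\cite{axvig}, a code comes with a fixed parity-check matrix. For a cycle code we regard this matrix as the incidence matrix of a loopless graph $G=(U,X)$, possibly with parallel edges. The vertices are the check nodes, and the $n$ edges are the variable nodes. We write $N(u)$ for the set of edges at $u$. Cycles and paths are simple and are identified with their edge sets, and $V(C)$ is the vertex set of $C$. For $F\subseteq X$, let $\partial F$ be the set of vertices of odd degree in $F$. The codewords are the sets $K$ with $\partial K=\emptyset$, that is, the edge-disjoint unions of cycles.

For $\lambda\in\R^X$, the \emph{cost} of $F$ is $\lambda(F)=\sum_{x\in F}\lambda_x$. Let $\lambda^F$ be the vector obtained from $\lambda$ by reversing the signs on $F$. Then
\[
\lambda^F(K)=\lambda(F\triangle K)-\lambda(F).
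\]

All channels are binary-input, memoryless, and output-symmetric. A decoder \emph{errs} unless the transmitted codeword is the unique minimizer of its objective function. Error rates do not depend on the transmitted codeword~\cite{fwk}, so we assume that zero is sent. The log-likelihood ratios $\lambda_x\in(-\infty,\infty]$ are then independent and \emph{symmetric}: given $|\lambda_x|=a$, the value $-a$ is $e^{-a}$ times as likely as the value $a$. An edge of infinite cost is forced to zero by every decoder and may be deleted. If $\varphi$ denotes the density of $\lambda$, or its mass function given the magnitudes, then symmetry says that
\begin{equation}\label{eqn:symmetry}
\varphi(\lambda)=e^{\lambda(F)}\,\varphi(\lambda^F)\qquad\text{for all }F\subseteq X.
\end{equation}

On the \emph{binary symmetric channel} with crossover probability $p$, we have $\lambda_x=\pm\ln\frac{1-p}{p}$. On the \emph{Gaussian channel} with inputs $\pm s$ and noise of unit variance, $\lambda_x=2s(s+z_x)$ with $z_x$ standard normal. Thus $\lambda_x$ is normal with mean $m=2s^2$ and variance $2m$.

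\subsection{The Fundamental Cone}

The fundamental polytope consists of the vectors $\vv f\in[0,1]^X$ such that
\[
\sum_{x\in S}f_x-\sum_{x\in N(u)\setminus S}f_x\le|S|-1
\]
for every check $u$ and every $S\subseteq N(u)$ of odd size. Near the origin it coincides with the \emph{fundamental cone} $\mc K$, which is defined by $\vv f\ge\vv 0$ and the inequalities with $|S|=1$. The LP decoder therefore succeeds if and only if every nonzero $\vv f\in\mc K$ has positive cost $\lambda^T\vv f$.

\begin{defn}
A \emph{two-cycle vector} is a vector $\omega=\one_I+\frac12(\one_{C_1}+\one_{C_2})$, where $C_1$ and $C_2$ are vertex-disjoint cycles, $I\subseteq X\setminus(C_1\cup C_2)$, $\partial I\subseteq V(C_1)\cup V(C_2)$, and the sets $T_i:=\partial I\cap V(C_i)$ have odd size. It is a \emph{barbell} if $I$ is a path that meets the two cycles only in its ends.
\end{defn}

Since $|\partial I|$ is even, $|T_1|$ is odd exactly when $|T_2|$ is. The next lemma is known~\cite{axvigdreher}. We include a proof, which follows the counting of active constraints in~\cite{axvig}.

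\begin{lemma}\label{lemma:cone}
The cone $\mc K$ is generated by the cycles and the barbells of $G$.
\end{lemma}

\begin{proof}
Cycles and barbells lie in $\mc K$. Let $\vv f$ span an extreme ray, and let $\Gamma$ be the graph formed by its support. Then $\Gamma$ is connected and has minimum degree at least two. If two inequalities at a vertex of $\Gamma$ are active, adding them shows that the vertex has degree two in $\Gamma$, and the two equations then agree on $\Gamma$. Each vertex thus supplies at most one equation. Since $\vv f$ spans an extreme ray, $\Gamma$ has at most one more edge than it has vertices.

It follows that $\Gamma$ is a cycle, two cycles sharing one vertex, three internally disjoint paths with common ends, or the support of a barbell. Moreover, $\vv f$ takes equal values on the two edges at a vertex of degree two. In the first two cases $\vv f$ is a nonnegative combination of cycles. The same holds in the third case, since the three values of $\vv f$ satisfy the triangle inequalities. In the last case, let $\vv f$ equal $t$ on the path and $c_i$ on $C_i$. Then $c_i\ge t/2$, and $\vv f$ is $t$ times the barbell plus $\sum_i(c_i-t/2)\one_{C_i}$.
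\end{proof}

We also consider the min-sum decoder with the usual parallel schedule and no scaling or clipping. It \emph{succeeds} if, from some iteration on, every bit is decided correctly and without a tie. Let $\PMS$ be the probability that it does not succeed. The argument for the next lemma goes back to~\cite{wiberg,horn}.

\begin{lemma}\label{lemma:minsum}
For every cycle code, $\PMS\le\PLP$.
\end{lemma}

\begin{proof}
Suppose that the LP decoder succeeds. Form the digraph on the $2n$ oriented edges of $G$ whose walks are the non-backtracking walks of $G$. The edge counts of a directed cycle in this digraph form a nonzero vector of $\mc K$, so its cost is positive. Every walk splits into directed cycles and at most $2n$ further nodes. Hence all sufficiently long non-backtracking walks in $G$ have positive cost.

After $t$ iterations, the min-sum decision at $x$ is the root value of a cheapest valid configuration on the computation tree of $x$~\cite{wiberg}. A valid configuration with root value $1$ contains a leaf-to-leaf path through the root. This path is itself valid, and it projects to a non-backtracking walk with $2t+1$ edges. For large $t$, removing the path lowers the cost, so every cheapest configuration has root value $0$.
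\end{proof}

\subsection{Background on Probability}

Two events will appear throughout:
\begin{itemize}
\item $\mc E$ is the event that the ML decoder succeeds and the LP decoder errs;
\item $\mc B$ is the event that there are two edge-disjoint cycles of nonpositive cost.
\end{itemize}
Note that $\Pr(\mc E)=\PLP-\PML$, and that $\PML$ is the probability that some cycle has nonpositive cost. The following is an instance of the van den Berg--Kesten inequality~\cite{bk}, with its standard proof.

\begin{lemma}\label{lemma:bk}
$\Pr(\mc B)\le\PML^2$.
\end{lemma}

\begin{proof}
Number the edges, and let $\lambda'$ be an independent copy of $\lambda$. Let $\lambda^{(k)}$ agree with $\lambda'$ on the first $k$ edges and with $\lambda$ on the others. Let $\mc B_k$ be the event that there are edge-disjoint cycles $C,C'$ with $\lambda(C)\le0$ and $\lambda^{(k)}(C')\le0$. Then $\mc B_0=\mc B$ and $\Pr(\mc B_n)\le\PML^2$. Condition on all variables except $\lambda_k$ and $\lambda'_k$. Edge $k$ lies on at most one of $C$ and $C'$, so there are downward closed sets $S,S'$ such that $\mc B_{k-1}=\{\lambda_k\in S\cup S'\}$ and $\mc B_k=\{\lambda_k\in S\}\cup\{\lambda'_k\in S'\}$. One of $S,S'$ contains the other, and hence $\Pr(\mc B_{k-1})\le\Pr(\mc B_k)$.
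\end{proof}

Section~\ref{sec:thresholds} uses two further facts. By Pr\'ekopa's theorem~\cite{prekopa}, integrating a log-concave function over some of its variables gives a log-concave function of the others. By the Margulis--Russo formula~\cite{russo}, if $Z\subseteq X$ contains each edge independently with probability $p$ and $Y$ is a real function on the subsets of $X$, then
\begin{equation}\label{eqn:russo}
\frac{d}{dp}\,\E\,Y(Z)=\frac1{1-p}\,\E\sum_{x\notin Z}\bigl(Y(Z\cup\{x\})-Y(Z)\bigr).
\end{equation}

\section{LP Decoding of Cycle Codes is Nearly Maximum-Likelihood}\label{sec:main}

We aim to map the event $\mc E$ into the event $\mc B$ by reversing signs. Section~\ref{sec:technical} contains the combinatorics of this map and involves no probability. Section~\ref{sec:reflection} bounds its multiplicity, and Section~\ref{sec:proof} draws the conclusion.

\subsection{A Technical Lemma on Half-Integral Vectors}\label{sec:technical}

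Orient every cycle of $G$ once and for all. Given a cycle $C$ and a \emph{base} $b\in V(C)$, list its vertices in order as $b=v_0,v_1,\dots,v_L=b$, and let $x_j$ be its edge from $v_{j-1}$ to $v_j$. For $\mu\in\R^X$, define the \emph{heights} and \emph{radii}
\[
y_j=\mu_{x_1}+\dots+\mu_{x_j}-\tfrac12\mu(C),\qquad r(v_j)=|y_j|\qquad(0\le j\le L).
\]
Since $y_L=-y_0=\frac12\mu(C)$, the radius of the base is well defined. If $J\subseteq C$, and $\kappa_j\in\{0,1\}$ indicates whether $x_j\in J$, then summation by parts gives
\begin{equation}\label{eqn:parts}
\mu(J)=\sum_{j=1}^{L-1}(\kappa_j-\kappa_{j+1})\,y_j+(\kappa_1+\kappa_L)\,y_L.
\end{equation}

\begin{lemma}\label{lemma:move}
Let $1\le j\le L$. Reverse the signs of $\mu$ on $x_1,\dots,x_j$ and take $v_j$ as the new base. Then every radius is unchanged, and the new cost of $C$ is $-2y_j$.
\end{lemma}

\begin{proof}
The new cost is $\mu(C)-2(\mu_{x_1}+\dots+\mu_{x_j})=-2y_j$. The new heights therefore start from $y_j$. They run through $y_j,\dots,y_L=-y_0$ and then through $-y_1,\dots,-y_j$.
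\end{proof}

We call this operation \emph{moving the base}. For $j=L$ it keeps the base and reverses all signs on $C$.

\begin{defn}\label{defn:admissible}
Let $C_1,C_2$ be vertex-disjoint cycles with chosen bases. A \emph{link} is a path with distinct ends in $V(C_1\cup C_2)$ that has no edge and no inner vertex on these cycles. The \emph{slack} of a link $Q$ with ends $u,v$ is $\mu(Q)-r(u)-r(v)$. The \emph{gap} $\gamma(\mu)$ is the least slack of a link from $C_1$ to $C_2$, or $\infty$ if there is no such link. The vector $\mu$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item every cycle that has no edge in $C_1\cup C_2$ has nonnegative cost, and
\item every link has nonnegative slack.
\end{enumerate}
\end{defn}

By Lemma~\ref{lemma:move}, moving a base affects neither admissibility nor the gap.

\begin{lemma}\label{lemma:admissible}
Let $\mu$ be admissible.
\begin{enumerate}[(a)]
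\item If $F\subseteq X\setminus(C_1\cup C_2)$ and $\partial F\subseteq V(C_1\cup C_2)$, then $\mu(F)\ge\sum_{v\in\partial F}r(v)$. If $|\partial F\cap V(C_1)|$ is odd, then $\gamma(\mu)$ may be added to the right side.
\item If $\mu(C_1)\le0$ and $\mu(C_2)\le0$, then $C_1\cup C_2$ is a codeword of minimum cost.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $F$ into cycles and into paths that pair up the vertices of $\partial F$. Cut the paths at their inner vertices on $C_1\cup C_2$, so that they become links. Every vertex of $\partial F$ is an end of some link, and radii are nonnegative. In the odd case, some link runs from $C_1$ to $C_2$. This proves (a).

For (b), let $K$ be a codeword. Apply (\ref{eqn:parts}) to $J=K\cap C_i$. The last term is at least $-r(v_0)$ if $\kappa_1+\kappa_L=1$, and at least $\mu(C_i)$ otherwise. Thus
\[
\mu(K\cap C_i)\ge\mu(C_i)-\sum_{v\in\partial(K\cap C_i)}r(v).
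\]
The set $F=K\setminus(C_1\cup C_2)$ has $\partial F=\partial(K\cap C_1)\cup\partial(K\cap C_2)$. Adding the bound from (a) gives $\mu(K)\ge\mu(C_1)+\mu(C_2)$.
\end{proof}

We now come to the technical lemma. Observe that if $T\subseteq V(C)$ has odd size and $b\in V(C)$, then exactly two sets $J\subseteq C$ satisfy $\partial J=T\triangle\{b\}$, and they are complementary in $C$.

\begin{lemma}\label{lemma:technical}
Suppose that every codeword has nonnegative cost under $\lambda$ and that some two-cycle vector has negative cost. Let $\omega=\one_I+\frac12(\one_{C_1}+\one_{C_2})$ have minimum cost among all two-cycle vectors, say $\lambda^T\omega=-g<0$. Choose any bases $b_i\in V(C_i)$ and any sets $J_i\subseteq C_i$ with $\partial J_i=T_i\triangle\{b_i\}$. Put $F=I\cup J_1\cup J_2$ and $\mu=\lambda^F$. Then $\partial F=\{b_1,b_2\}$,
\begin{equation}\label{eqn:costF}
\lambda(F)=-g-\tfrac12\mu(C_1)-\tfrac12\mu(C_2),
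\end{equation}
the vector $\mu$ is admissible, and $\gamma(\mu)\le g$.
\end{lemma}

\begin{proof}
The formula for $\partial F$ is immediate, and (\ref{eqn:costF}) follows from $\mu(C_i)=\lambda(C_i)-2\lambda(J_i)$. Any two choices of $(b_i,J_i)$ are related by moving the base. In verifying admissibility, we may therefore choose them anew for each condition.

Let $K$ be a cycle with no edge in $C_1\cup C_2$. Replacing $I$ by $I\triangle K$ gives a two-cycle vector of cost $-g+\mu(K)$. By minimality, $\mu(K)\ge0$.

Next let $Q$ be a link from $u\in V(C_1)$ to $v\in V(C_2)$. Take $u$ and $v$ as bases, and choose $J_1,J_2$ so that $\mu(C_1)=2r(u)$ and $\mu(C_2)=2r(v)$. Then $F\triangle Q$ is a codeword, and so
\[
0\le\lambda(F)+\mu(Q)=-g-r(u)-r(v)+\mu(Q).
\]
The slack of $Q$ is therefore positive.

Finally, let $Q$ be a link with both ends on one cycle, say $C_1$. Take one end $u$ as the base, and let the other end be $v=v_j$. The two arcs of $C_1$ between $u$ and $v$ have $\mu$-costs $y_L+y_j$ and $y_L-y_j$. One of them, say $W$, thus satisfies $|\mu(W)|=r(u)+r(v)$. Replace
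\[
C_1\ \text{ by }\ (C_1\setminus W)\cup Q\qquad\text{and}\qquad I\ \text{ by }\ (I\setminus Q)\cup W',
\]
where $W'$ is either $W\cap J_1$ or $W\setminus J_1$. For both choices the result is a two-cycle vector. Indeed, an inner vertex of $W$ has even degree in $F$, and hence also in $(I\setminus Q)\cup W'$. No other vertex off the new cycle changes its degree, and in particular $T_2$ is unchanged. The cost changes by $\frac12\mu(Q)$ on $Q$, and by $-\frac12\mu(W)$ or $+\frac12\mu(W)$ on $W$, according to the choice of $W'$. By minimality, $\mu(Q)\ge|\mu(W)|$. Hence $\mu$ is admissible.

It remains to bound the gap. Since $\mu(F)=-\lambda(F)$, equation (\ref{eqn:costF}) reads
\[
g=\mu(I)+\sum_{i=1}^2\bigl(\mu(J_i)-\tfrac12\mu(C_i)\bigr).
\]
By (\ref{eqn:parts}), the $i$th summand is a combination of $y_1,\dots,y_L$ with coefficients $0$ and $\pm1$, the last coefficient being $\kappa_1+\kappa_L-1$. The coefficient of $y_j$ is nonzero exactly when $v_j\in T_i$. The summand is therefore at least $-\sum_{v\in T_i}r(v)$. Lemma~\ref{lemma:admissible}(a), applied to $I$, now gives $g\ge\gamma(\mu)$.
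\end{proof}

The vector $\lambda$ can be recovered from $\mu$ and the two bases alone.

\begin{lemma}\label{lemma:injective}
Suppose that every nonzero codeword has positive cost under both $\lambda$ and $\tilde\lambda$. If $\lambda^F=\tilde\lambda^{\tilde F}$ and $\partial F=\partial\tilde F$, then $\lambda=\tilde\lambda$.
\end{lemma}

\begin{proof}
The set $K=F\triangle\tilde F$ is a codeword, and $\tilde\lambda=\lambda^K$. Thus $\tilde\lambda(K)=-\lambda(K)$, which forces $K=\emptyset$.
\end{proof}

\subsection{A Reflection Bound}\label{sec:reflection}

Fix an order on the cycles of $G$, and always label a pair so that $C_1$ precedes $C_2$. Give each cycle a \emph{root} vertex, of degree at least three if it has such a vertex. Both cycles of a two-cycle vector do have one, since $T_i\ne\emptyset$.

Let $\lambda$ satisfy the hypotheses of Lemma~\ref{lemma:technical}, and fix a minimizer $\omega$. Take the roots as bases, and choose $J_1,J_2$ so that $\nu=\lambda^F$ satisfies $\nu(C_i)=2t_i\ge0$. We call $\nu$ the \emph{normal form} of $\lambda$. By (\ref{eqn:symmetry}) and (\ref{eqn:costF}),
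\begin{equation}\label{eqn:normalform}
\varphi(\lambda)=e^{-g-t_1-t_2}\,\varphi(\nu).
\end{equation}

\begin{prop}\label{prop:reflection}
Suppose that $G$ has at most $n_0$ vertices of degree at least three. Let the magnitudes $|\lambda_x|=a_x\in[0,A]$ be fixed, and let the costs be independent and symmetric. Let $N$ be the largest size of a minimum-cost codeword that is the union of two vertex-disjoint cycles, each with cost in $[-2-2A,0]$, and put $N=0$ if there is none. Then for every $R>0$,
\begin{equation}\label{eqn:reflection}
\Pr(\mc E)\le2n_0^2e^{-R}+340\,(1+A)\,e^{2A}\;\E\bigl[(2+\min\{R,AN\})\,\one_{N>0}\bigr].
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: removing ties.} Call the magnitudes \emph{generic} if no nontrivial combination of them with coefficients $0,\pm1$ vanishes. Distinct edge sets then have distinct costs. Let $\mc E^-$ be the event that every nonzero codeword has positive cost and some barbell has negative cost. We will show that, for generic magnitudes, $\Pr(\mc E^-)$ is at most half of the right side of (\ref{eqn:reflection}).

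To see that this suffices, write $\lambda_x=\tau_xa_x$ with $\tau_x=\pm1$, using a fair coin when $a_x=0$. Fix $\xi\in\R^X$ with rationally independent entries. Consider the perturbed costs $\tau_x(a_x+\eta\xi_x)$, where now $\tau_x=-1$ is $\exp(-a_x-\eta\xi_x)$ times as likely as $\tau_x=1$. For small $\eta\ne0$ these costs are symmetric, and their magnitudes are generic and at most $A+O(|\eta|)$. By Lemma~\ref{lemma:cone}, a sign pattern in $\mc E$ has a barbell of nonpositive cost. The pattern therefore lies in $\mc E^-$ either for all small positive $\eta$ or for all small negative $\eta$. As $\eta\to0$, the law of $\tau$ converges to the original law, and for each $\tau$ the limit superior of the perturbed $N$ is at most the original $N$. Adding the bounds for the two signs of $\eta$ gives (\ref{eqn:reflection}).

\emph{Step 2: large $t_2$.} From now on the magnitudes are generic. Each $\lambda\in\mc E^-$ has a normal form $\nu$. By Lemma~\ref{lemma:injective}, $\lambda$ is determined by $\nu$ and the two roots. By (\ref{eqn:normalform}), the vectors $\lambda\in\mc E^-$ with $t_2>R$ thus have total probability at most $n_0^2e^{-R}$.

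\emph{Step 3: reflection at a random level.} Let $\lambda\in\mc E^-$ have $t_2\le R$. On each of the two cycles, independently, choose an index $j$ as follows. The heights of $\nu$ run from $y_0=-t$ to $y_L=t$, where $t=t_i$. If $t\le1$, put $j=L$. Otherwise choose $\theta$ uniformly in $(0,1)$, and let $j$ be the least index with $y_j>\theta$. In both cases $j\ge1$, and $h:=y_j$ lies in $[0,1+A]$.

Move the base of each cycle to its chosen vertex $v_j$, and call the resulting vector $\mu$. It is admissible, and $\mu(C_i)=-2h_i$. By Lemma~\ref{lemma:admissible}(b) and genericity, $C_1\cup C_2$ is the unique codeword of minimum cost under $\mu$. Thus $\mu$ alone determines $C_1,C_2,h_1,h_2$, and $N(\mu)=|C_1|+|C_2|$. Together with the chosen indices $j_1,j_2$, it determines $\nu$, and hence $\lambda$. By (\ref{eqn:symmetry}) and Lemma~\ref{lemma:technical},
\[
\varphi(\lambda)=e^{-g+h_1+h_2}\,\varphi(\mu)\le e^{2+2A}\,e^{-\gamma(\nu)}\,\varphi(\mu),\qquad\gamma(\nu)\ge0.
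\]

Now fix $\mu$ with $N(\mu)>0$, and list each of its two cycles from the root. Every pair $(j_1,j_2)$ gives a candidate for $\nu$, obtained by reversing the signs of $\mu$ on the first $j_i$ edges of $C_i$. Let $t_i(j_i)$ be half the cost of $C_i$ under this candidate, and let $\gamma(j_1,j_2)$ be its gap. Let $\rho_i(j_i)$ be the probability that the rule above, applied to the candidate, chooses $j_i$. We put $\rho_i(j_i)=0$ if $t_i(j_i)<0$. Then
\begin{equation}\label{eqn:preimages}
\Pr(\mc E^-,\ t_2\le R)\le e^{2+2A}\sum_{\mu:\,N(\mu)>0}\varphi(\mu)\sum_{\substack{j_1,j_2:\ t_2(j_2)\le R,\\ \gamma(j_1,j_2)\ge0}}\rho_1(j_1)\,\rho_2(j_2)\,e^{-\gamma(j_1,j_2)}.
\end{equation}

\emph{Step 4: bounding the inner sum.} Consider one of the two cycles and drop its subscript. Put $M_k=-(\mu_{x_1}+\dots+\mu_{x_k})$, so that $M_0=0$ and $M_L=2h$. The candidate with index $j$ has $t(j)=M_j-h$, and its heights are
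\begin{equation}\label{eqn:heights}
y_k=M_k-t(j)\quad(k\le j),\qquad y_k=t(j)+2h-M_k\quad(k\ge j).
\end{equation}
An index $j<L$ is chosen only when $\max_{k<j}y_k\le\theta<y_j$. Thus $\rho(j)>0$ implies that $M_j$ exceeds all earlier $M_k$, and $\rho(j)\le M_j-\max_{k<j}M_k$. For any closed interval $\Lambda$ of length $|\Lambda|$, it follows that
\begin{equation}\label{eqn:window}
\sum_{j:\ t(j)\in\Lambda}\rho(j)\le2+|\Lambda|.
\end{equation}
Indeed, the index $L$ and the first index with a nonzero term contribute at most $1$ each, and the bounds for the other terms telescope.

Fix $j_2$, and with it the radii on $C_2$. We may assume that there is a link from $C_1$ to $C_2$, since otherwise the inner sum is zero. Define
\[
\Gamma(t)=\min_Q\bigl\{\mu(Q)-|t-M_k|-r(v)\bigr\},
\]
where $Q$ ranges over the links from a vertex $v_k$ of $C_1$, with $0\le k<L$, to a vertex $v$ of $C_2$. This function has the form $\Gamma(t)=\min\{\alpha-t,\ \beta+t\}$ for constants $\alpha,\beta$. By (\ref{eqn:heights}), the radius of $v_k$ differs from $|t_1(j_1)-M_k|$ by at most $2h_1$. Therefore
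\[
\bigl|\gamma(j_1,j_2)-\Gamma(t_1(j_1))\bigr|\le2+2A.
\]
For an integer $\ell\ge0$, the condition $\ell\le\gamma(j_1,j_2)<\ell+1$ thus confines $t_1(j_1)$ to two intervals of length $5+4A$. By (\ref{eqn:window}),
\[
\sum_{j_1:\ \gamma(j_1,j_2)\ge0}\rho_1(j_1)\,e^{-\gamma(j_1,j_2)}\le2(7+4A)\sum_{\ell\ge0}e^{-\ell}\le23(1+A).
\]
Finally, the indices $j_2$ that contribute to (\ref{eqn:preimages}) satisfy $0\le t_2(j_2)\le\min\{R,AN\}$. By (\ref{eqn:window}), their weights $\rho_2(j_2)$ sum to at most $2+\min\{R,AN\}$. Since $23e^2<170$, combining (\ref{eqn:preimages}) with Step 2 gives the bound required in Step 1.
\end{proof}

\subsection{A Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We can now prove the main result. When $\PML=0$, the last term of the bound is read as zero.

\begin{theorem}\label{thm:main}
Let a cycle code of length $n$ be used on a memoryless symmetric channel, which may vary from bit to bit. If every finite log-likelihood ratio has absolute value at most $A$, then
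\[
\PLP\le\PML+700\,(1+A)\,e^{2A}\,\PML^2\,\ln\frac{en}{\PML}.
\]
If instead every bit is sent over a Gaussian channel, then the same inequality holds with $A=0$. Both bounds also hold for $\PMS$.
\end{theorem}

\begin{proof}
Put $\eps=\PML$. We may assume that $G$ has a cycle, so that $n\ge2$. In the bounded case, condition on the magnitudes, delete the edges of infinite cost, and apply Proposition~\ref{prop:reflection} with $n_0=n$. The event $N>0$ implies $\mc B$. Averaging over the magnitudes and applying Lemma~\ref{lemma:bk}, we obtain
\begin{equation}\label{eqn:averaged}
\PLP-\PML\le2n^2e^{-R}+340\,(1+A)\,e^{2A}\,(2+R)\,\eps^2.
\end{equation}
Taking $R=2\ln(n/\eps)$, or letting $R\to\infty$ if $\eps=0$, gives the claim.

In the Gaussian case, let $\lambda_x$ have mean $m_x$ and variance $2m_x$. Subdivide each edge $x$ into $k$ edges, and give these independent normal costs with mean $m_x/k$ and variance $2m_x/k$. The new costs are symmetric, and their sum has the law of $\lambda_x$. The cycles and barbells of the new graph are the subdivisions of those of $G$. By Lemma~\ref{lemma:cone}, the probabilities $\PML$ and $\PLP$ are unchanged. So is the number of vertices of degree at least three, and we may still take $n_0=n$. For any fixed $A>0$, the probability that some new cost exceeds $A$ in absolute value tends to zero as $k\to\infty$. Thus (\ref{eqn:averaged}) holds for every $A>0$, and hence for $A=0$.

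The statement about $\PMS$ follows from Lemma~\ref{lemma:minsum}.
\end{proof}

The next proposition shows that the error term has the right order, up to the logarithmic factor.

\begin{prop}\label{prop:sharp}
Fix a Gaussian channel. There are a constant $c>0$ and cycle codes with $\PML\to0$ such that
\[
\PLP-\PML\ge c\,\PML^2\sqrt{\ln(1/\PML)}.
\]
\end{prop}

\begin{proof}
Let $G$ consist of two cycles of length $L$ joined by a path of length $h=\lceil\sqrt L\rceil$, and let $L\to\infty$. Implied constants may depend on the channel. The costs $w_1,w_2$ of the cycles have density
\[
\beta\exp\Bigl(\frac w2-\frac{w^2}{4mL}\Bigr),\qquad\beta=(4\pi mL)^{-1/2}e^{-mL/4}.
\]
Hence $\PML=\Theta(\beta)$ and $\ln(1/\PML)=\Theta(L)$. If $\psi$ is the density of the cost of the path, then $\psi(-t)=e^{-t}\psi(t)$.

Suppose that the path has cost $-t$, where $mh/2\le t\le2mh$. The event $\mc E$ occurs whenever $w_1,w_2>0$ and $2t-1<w_1+w_2<2t$. This region has area $\Theta(h)$, and the joint density of $(w_1,w_2)$ on it is $\Omega(\beta^2e^t)$. The integral of $\psi$ over $[mh/2,2mh]$ tends to $1$, and so $\Pr(\mc E)=\Omega(\beta^2h)$.
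\end{proof}

\section{The LP and ML Thresholds Coincide}\label{sec:thresholds}

Theorem~\ref{thm:main} shows that $\PLP/\PML\to1$ on a fixed channel of either type whenever $\PML=o(1/\ln n)$. To compare thresholds we must also handle codes whose error rate tends to zero more slowly. We do this by averaging over the noise level. On both channels, the usual coupling makes every suitably normalized cost nondecreasing as the noise falls. Since $\mc K$ lies in the nonnegative orthant, $\PML$, $\PLP$, and $\Pr(\mc B)$ are all monotone in the noise.

\subsection{The Gaussian Channel}

Here convexity takes the place of the reflection bound. Almost surely there is a unique codeword $K^*$ of minimum cost. Let $\mc G$ be the event that $K^*$ is the union of two vertex-disjoint cycles and $\lambda(K^*)\ge-2$.

\begin{lemma}\label{lemma:convex}
On the Gaussian channel with $m=2s^2$,
\[
\PLP-\PML\le e\;\E\bigl[(2+\pi m|K^*|)\,\one_{\mc G}\bigr].
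\]
\end{lemma}

\begin{proof}
Fix vertex-disjoint cycles $C_1,C_2$ of lengths $L_1,L_2$, based at their roots, and let $\Omega$ be the set of admissible vectors. Each radius is the absolute value of a linear function, so $\Omega$ is convex. By Lemma~\ref{lemma:move}, it is invariant under reversing all signs on $C_1$ or on $C_2$. Write $w_i=\mu(C_i)$ and
\[
q(\mu)=e^{-(w_1+w_2)/2}\,\varphi(\mu).
\]

By Lemma~\ref{lemma:cone}, almost every $\lambda\in\mc E$ has a normal form. On the set of those $\lambda$ whose normal form uses $C_1,C_2$, the map $\lambda\mapsto\nu$ is piecewise a reversal of signs, and it is injective by Lemma~\ref{lemma:injective}. By (\ref{eqn:normalform}), this set has probability at most
\begin{equation}\label{eqn:quadrant}
\int_{\Omega\cap\{w_1,w_2\ge0\}}q(\mu)\,d\mu.
\end{equation}

In $q$, each edge $x\in C_1\cup C_2$ contributes a constant multiple of $\exp(-\mu_x^2/4m)$. Decompose the restriction of $\mu$ to $C_i$ as $(w_i/L_i)\one$ plus a vector orthogonal to $\one$. The marginal of $q\,\one_\Omega$ on $(w_1,w_2)$ then takes the form
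\[
\Phi(w_1,w_2)\exp\Bigl(-\frac{w_1^2}{4mL_1}-\frac{w_2^2}{4mL_2}\Bigr).
\]
By Pr\'ekopa's theorem, $\Phi$ is log-concave. By the invariance of $\Omega$, it is even in each variable. It is therefore nonincreasing in each of $|w_1|$ and $|w_2|$.

For any nonnegative nonincreasing function $\phi$ on $[0,\infty)$ and any $v>0$,
\[
\int_1^\infty\phi(w)\,e^{-w^2/4v}\,dw\le\phi(1)\,e^{-1/4v}\sqrt{\pi v}\le\sqrt{\pi v}\int_0^1\phi(w)\,e^{-w^2/4v}\,dw.
\]
Apply this in both variables, and then use evenness. We find that (\ref{eqn:quadrant}) is at most
\[
\bigl(1+\sqrt{\pi mL_1}\bigr)\bigl(1+\sqrt{\pi mL_2}\bigr)\int_{\Omega\cap\{-1\le w_1,w_2\le0\}}q(\mu)\,d\mu.
\]
The factor in front is at most $2+\pi m(L_1+L_2)$. On the new domain of integration, $q\le e\varphi$. By Lemma~\ref{lemma:admissible}(b), almost every vector in this domain lies in $\mc G$ and has $K^*=C_1\cup C_2$. The domains for different pairs of cycles are thus disjoint up to null sets, and summing over the pairs completes the proof.
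\end{proof}

\begin{theorem}\label{thm:gaussian}
Let a cycle code be used on the Gaussian channel with amplitude $s$. If $\eps=\PML(s_0)\le\frac17$, then
\[
\int_{s_0}^\infty\bigl(\PLP(s)-\PML(s)\bigr)\,\frac{ds}{s}\le40\,\eps^2.
\]
In particular, for every $\delta>0$,
\[
\PLP\bigl((1+\delta)s_0\bigr)\le\eps+\frac{40\,\eps^2}{\ln(1+\delta)}.
\]
\end{theorem}

\begin{proof}
We may assume that the code is nonzero. Let $d$ be its minimum distance. A shortest cycle shows that $\eps\ge\Pr(z>s_0\sqrt d)$ for a standard normal $z$. Since $\Pr(z>1)>\frac17$, we have $s_0^2d>1$. On $\mc G$ we have $|K^*|\ge2d$, and hence $m|K^*|\ge4$ for $s\ge s_0$. As $2e(\pi+\frac12)<20$, Lemma~\ref{lemma:convex} gives
\begin{equation}\label{eqn:pointwise}
\PLP(s)-\PML(s)\le20\,s^2\,\E\bigl[|K^*|\,\one_{\mc G}\bigr].
\end{equation}

Couple all amplitudes by using the same noise vector $(z_x)$, and put
\[
D(s)=\max_K\Bigl(-\sum_{x\in K}(s+z_x)\Bigr)=-\frac{\lambda(K^*)}{2s},
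\]
where $K$ ranges over the codewords. The function $D$ is nonnegative and piecewise linear, with slope $-|K^*|$. Suppose that $\mc G$ holds for some $s\ge s_0$, and let $s_1$ be the infimum of such $s$. Then $\mc B$ holds at $s_0$, and $D(s_1)\le1/s_1$ by continuity. While $D$ is positive its slope is at most $-d$, so $D$ vanishes beyond $s_1+1/(s_1d)\le2s_1$. Therefore
\[
\int_{s_0}^\infty s\,|K^*|\,\one_{\mc G}\,ds\le2s_1\int_{s_1}^{2s_1}\bigl(-D'(s)\bigr)\,ds=2s_1D(s_1)\le2.
\]
The integral on the left is zero unless $\mc B$ holds at $s_0$. Now (\ref{eqn:pointwise}) and Lemma~\ref{lemma:bk} give the first claim. The second follows because, by monotonicity, $\PLP(s)-\PML(s)\ge\PLP((1+\delta)s_0)-\eps$ for all $s\in[s_0,(1+\delta)s_0]$.
\end{proof}

Theorem~\ref{thm:gaussian} bounds the area between the two error-rate curves. Reading this area horizontally gives a bound on the coding loss.

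\begin{corollary}\label{cor:db}
For a nonzero cycle code on the Gaussian channel, let $s_{\mathrm{ML}}(\eta)$ and $s_{\mathrm{LP}}(\eta)$ be the least amplitudes at which the two decoders have word-error rate at most $\eta$. For $0<\eps\le\frac17$,
\[
\frac1\eps\int_0^\eps20\log_{10}\frac{s_{\mathrm{LP}}(\eta)}{s_{\mathrm{ML}}(\eta)}\,d\eta\le350\,\eps.
\]
\end{corollary}

\begin{proof}
Put $s_0=s_{\mathrm{ML}}(\eps)$. The integral $\int_0^\eps\ln(s_{\mathrm{LP}}(\eta)/s_{\mathrm{ML}}(\eta))\,d\eta$ is the measure, with respect to $d\eta\,ds/s$, of the set on which $\eta<\eps$ and $\PML(s)\le\eta<\PLP(s)$. On this set $s\ge s_0$, so its measure is at most $40\eps^2$. Finally, $40\cdot20/\ln10<350$.
\end{proof}

\subsection{The Binary Symmetric Channel}

\begin{theorem}\label{thm:bsc}
For $0<p_1<p_0<\frac12$ there is a constant $c=c(p_0,p_1)$ such that every cycle code satisfies
\[
\PLP(p_1)\le\PML(p_0)+c\,\PML(p_0)^2
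\]
on the binary symmetric channel.
\end{theorem}

\begin{proof}
Put $\eps=\PML(p_0)$ and $a(p)=\ln\frac{1-p}p$, and let $p\in[p_1,p_0]$. Apply Proposition~\ref{prop:reflection} with $A=a(p)\le a(p_1)$, and let $R\to\infty$. Together with monotonicity, this gives
\begin{equation}\label{eqn:bsc}
\PLP(p_1)-\eps\le\PLP(p)-\PML(p)\le c_1\,\E_p[N],
\end{equation}
where $c_1$ depends only on $p_1$.

Let $Z$ be the set of flipped bits, and define
\[
D=\max_K\bigl(|K\cap Z|-|K\setminus Z|\bigr),\qquad\Delta=4+\frac4{a(p_0)},\qquad Y=\one_{\mc B}\,\min\{D,\Delta+2\},
\]
where $K$ ranges over the codewords. The function $Y$ is nondecreasing in $Z$ and does not depend on $p$. If $N>0$, then $\mc B$ holds and $D\le\Delta$. A minimum-cost codeword of size $N$ then has $(N-D)/2$ edges outside $Z$, and adding any one of them to $Z$ raises $Y$ by $2$. By (\ref{eqn:russo}),
\[
\frac d{dp}\,\E_p[Y]\ge\E_p\bigl[(N-\Delta)\,\one_{N>0}\bigr]\ge\E_p[N]-\Delta\Pr\nolimits_{p}(\mc B).
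\]
By monotonicity and Lemma~\ref{lemma:bk}, we have $\Pr_p(\mc B)\le\eps^2$ and $\E_{p_0}[Y]\le(\Delta+2)\eps^2$. Hence
\[
\int_{p_1}^{p_0}\E_p[N]\,dp\le(2\Delta+2)\,\eps^2.
\]
Averaging (\ref{eqn:bsc}) over $[p_1,p_0]$ proves the theorem with $c=c_1(2\Delta+2)/(p_0-p_1)$.
\end{proof}

\subsection{Thresholds}

The \emph{threshold} of a sequence of codes under a given decoder is the supremum of the noise levels at which its word-error rate tends to zero. The noise level is $p$ on the binary symmetric channel and $1/s$ on the Gaussian channel.

\begin{corollary}\label{cor:threshold}
On the Gaussian channel and on the binary symmetric channel, every sequence of cycle codes has the same threshold under ML decoding, LP decoding, and min-sum decoding with unlimited iterations.
\end{corollary}

\begin{proof}
If $\PML\to0$ at some noise level, then Theorems~\ref{thm:gaussian} and~\ref{thm:bsc} and Lemma~\ref{lemma:minsum} show that $\PLP\to0$ and $\PMS\to0$ at every lower level. Conversely, ML decoding with random tie-breaking is optimal, and its word-error rate is at least $\PML/2$. No decoder can therefore have a larger threshold.
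\end{proof}

Every known ML threshold for cycle codes on these channels is thus an LP and a min-sum threshold as well. For instance, the $k$-regular Ramanujan graphs used by Tillich and Z\'emor~\cite{tz} give codes of limiting rate $\varrho=1-2/k$ whose ML threshold on the binary symmetric channel is $(1-\sqrt\varrho)^2/(2(1+\varrho))$. No cycle codes of that rate do better~\cite{dz,nvz}. By Corollary~\ref{cor:threshold}, the LP decoder attains this value on the same codes.

\section{Conclusion}\label{sec:conclusion}

On the Gaussian channel and on symmetric channels with bounded log-likelihood ratios, the nontrivial LP pseudocodewords of a cycle code contribute only a second-order term to the word-error rate. On the Gaussian and binary symmetric channels they do not affect the threshold. Both facts come from half-integrality: a negative pseudocodeword that the ML decoder would avoid yields two disjoint half-valued cycles, and each of them can be turned into an ML error by reversing signs.

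Some questions remain. We have not determined the correct logarithmic factor between Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}. In particular, we do not know whether $\ln(en/\PML)$ can be replaced by $\ln(e/\PML)$, which would give a length-free comparison at a single noise level. Our results for the min-sum decoder do not bound the number of iterations it needs. Finally, the example in the introduction shows that Theorem~\ref{thm:main} does not extend to column weight three, but it may extend to other codes whose fundamental polytopes are half-integral.

\end{document}
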